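\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\T{\mathcal{T}}
\newcommand\Nh{\widehat{\mathcal N}}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On a short proof of the optimality conditions for disjunctive programs under the linear independence constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehlitz showed that a local minimizer of a mathematical program with disjunctive constraints (MPDC) at which a tailored linear independence constraint qualification holds is strongly stationary with a unique multiplier, and that the Hessian of the Lagrangian is positive semidefinite on the critical cone. We obtain all of these assertions at once by minimizing one unconstrained function and applying Fermat's rule and Taylor's theorem. The proof needs no implicit function theorem, metric subregularity, duality theorem, or second-order tangent sets. Afterwards, we shorten the proof of the accompanying result on isolated strongly stationary points. Finally, we show that both results persist under a weaker condition suggested by Mehlitz.
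\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C33, 90C46

\section{Introduction}

We are concerned with the \emph{mathematical program with disjunctive constraints}
\begin{equation}\label{eq:MPDC}\tag{MPDC}
	\begin{aligned}
		f(x)&\,\to\,\min\\
		F(x)&\,\in\,D:=D_1\cup\dots\cup D_r.
	\end{aligned}
\end{equation}
The functions $f\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$, and each $D_i\subset\R^m$ is a polyhedron, i.e.\ the solution set of finitely many linear inequalities. The feasible set is denoted by $X$. Complementarity, vanishing, cardinality, and switching constraints can all be written in this way, see \citet[Section~5]{M}.

\citet{M} introduced a linear independence constraint qualification for this model, called MPDC-LICQ. His main result says that a local minimizer satisfying MPDC-LICQ has exactly one strong stationarity multiplier, and that this multiplier satisfies the second-order necessary condition in every critical direction, see \citet[Theorems~3.8 and 4.2]{M}. The proof rests on metric subregularity and the calculus of second-order tangent sets. More general second-order conditions are derived in \citet{G}, \citet{GYZ}, and \citet{BGYZZ} by means of directional variational analysis, and an approach via second-order epi-derivatives can be found in \citet{TCA}. For special classes, there are more elementary proofs. These apply the theory of standard nonlinear programs to each branch of the feasible set, see \citet{SS}, or construct feasible arcs with the implicit function theorem, see \citet{HK}.

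In this paper, we prove the full result without constructing any feasible point. Given a critical direction $d$ at the minimizer $\bar x$, we minimize a residual of the problem plus the proximal term $\norm{x-\bar x-td}^2/(2t)$ and let $t\downarrow0$. Fermat's rule provides the multiplier, and one chain of inequalities provides the second-order condition. MPDC-LICQ is used only at the end, exactly in the form in which it is defined.

Several ingredients are borrowed. Obtaining multipliers from a penalized problem is the method of \citet{McS}, see also \citet{HS}. Shifting the objective so that the residual cannot vanish is a device used by \citet{C}, and a cubic perturbation of the objective appears in \citet[Section~3]{G}. That uniqueness forces the multipliers of different branches to agree is familiar from complementarity-constrained optimization, see \citet{SS}. Our contribution is the choice of the proximal term together with the estimate \eqref{eq:chain} it leads to. We are not aware of an earlier occurrence of this argument.

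Section~\ref{sec:prelim} fixes the notation and records two simple facts about cones. The main result is proved in Section~\ref{sec:necessary}. Section~\ref{sec:sufficient} covers the other two theorems of \citet{M}, which concern quadratic growth and isolatedness. In Section~\ref{sec:consequences}, we weaken the constraint qualification, and Section~\ref{sec:final} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $x\cdot y$ for the Euclidean inner product, $\norm{\cdot}$ for the Euclidean norm, and $\dist(y,A)$ for the distance from $y$ to a set $A$. For a $C^2$-mapping $G$, the Jacobian is $\nabla G(x)$, and $\nabla^2G(x)[d,d]$ is the vector with entries $d^\top\nabla^2G_j(x)d$. Gradients of scalar functions are columns. The Lagrangian of \eqref{eq:MPDC} and the set of branches through $x\in X$ are
\[
	L(x,\lambda):=f(x)+\lambda\cdot F(x),\qquad I(x):=\{i\,|\,F(x)\in D_i\}.
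\]

\subsection{Tangent and normal cones}

The polar of a set $A$ is $A^\circ:=\{u\,|\,\forall y\in A\colon u\cdot y\le0\}$. For $y\in A$, the tangent cone $\T_A(y)$ consists of all limits of sequences $(y_k-y)/t_k$ with $y_k\in A$ and $t_k\downarrow0$. The Fr\'echet normal cone is $\Nh_A(y):=\T_A(y)^\circ$. Every sequence in $D$ has a subsequence in one of the closed sets $D_i$. Hence, for $x\in X$,
\begin{equation}\label{eq:union}
	\T_D(F(x))=\bigcup_{i\in I(x)}\T_{D_i}(F(x)),\qquad
	\Nh_D(F(x))=\bigcap_{i\in I(x)}\Nh_{D_i}(F(x)).
\end{equation}

\begin{lemma}\label{lem:local}
	If a polyhedron $Q$ contains $0$, then $\T_Q(0)$ is a polyhedral convex cone which coincides with $Q$ on a neighborhood of $0$.
\end{lemma}
\begin{proof}
	Discarding the inequalities which are strict at $0$ does not change $Q$ near $0$. It leaves a polyhedral convex cone, and this is its own tangent cone at $0$.
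\end{proof}

\begin{lemma}\label{lem:cone}
	Let $C$ be a closed convex cone, let $w\in C$, and suppose that $u\cdot(z-w)\le0$ for all $z\in C$. Then $u\in C^\circ$ and $u\cdot w=0$.
\end{lemma}
\begin{proof}
	Taking $z=w+c$ with $c\in C$ gives $u\in C^\circ$, in particular $u\cdot w\le0$. Taking $z=0$ gives $u\cdot w\ge0$.
\end{proof}

By convexity, the hypothesis of Lemma~\ref{lem:cone} holds if $u\in\Nh_C(w)$. It also holds if $w$ is the point of $C$ nearest to some $y$ and $u$ is a positive multiple of $y-w$.

\section{Necessary optimality conditions and MPDC-LICQ}\label{sec:necessary}

We first recall the relevant notions from \citet{M}.

\begin{definition}
	Let $\bar x\in X$ and $V:=\sum_{i\in I(\bar x)}\spa\Nh_{D_i}(F(\bar x))$. We say that \emph{MPDC-LICQ} holds at $\bar x$ if
	\[
		\nabla F(\bar x)^\top\lambda=0,\ \lambda\in V\quad\Longrightarrow\quad\lambda=0.
	\]
	The point $\bar x$ is \emph{strongly stationary} (S-stationary) if the set
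	\[
		S(\bar x):=\Bigl\{\lambda\in\bigcap\nolimits_{i\in I(\bar x)}\Nh_{D_i}(F(\bar x))\,\Big|\,\nabla_xL(\bar x,\lambda)=0\Bigr\}
	\]
	is nonempty. The \emph{critical cone} at $\bar x$ is
	\[
		\mathcal C_X(\bar x):=\{d\in\R^n\,|\,\nabla F(\bar x)d\in\T_D(F(\bar x)),\ \nabla f(\bar x)\cdot d\le0\}.
	\]
\end{definition}

These notions are unaffected by translations. In all proofs concerning \eqref{eq:MPDC}, we therefore assume
\[
	\bar x=0,\qquad f(\bar x)=0,\qquad F(\bar x)=0,
\]
and we put $K_i:=\T_{D_i}(0)$ for $i\in I(0)$. Then $\Nh_{D_i}(0)=K_i^\circ\subset V$, and $K_i$ coincides with $D_i$ near $0$ by Lemma~\ref{lem:local}.

The following lemma contains all the analysis we need. It involves no constraint qualification.

\begin{lemma}\label{lem:key}
	Let $G\colon\R^n\to\R^p$ be of class $C^2$ with $G(0)=0$, let $C\subset\R^p$ be a closed convex cone, and let $e\in\R^p$. Suppose that there is a neighborhood $U$ of $0$ such that $G(x)+se\notin C$ for all $x\in U$ and $s>0$. Then, for each $d\in\R^n$ with $\nabla G(0)d\in C$, there is a unit vector $u\in C^\circ$ such that
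	\[
		\nabla G(0)^\top u=0,\qquad u\cdot\nabla^2G(0)[d,d]\ge0.
	\]
\end{lemma}
\begin{proof}
	For $t>0$, let $x_t$ be a minimizer over $\R^n$ of the continuous and coercive function
	\[
		\varphi_t(x):=\dist\bigl(G(x)+t^3e,\,C\bigr)+\frac1{2t}\norm{x-td}^2.
	\]
	Since $G(td)=t\nabla G(0)d+O(t^2)$ as $t\downarrow0$ and $t\nabla G(0)d\in C$, we have
	\begin{equation}\label{eq:close}
		\norm{x_t-td}^2\le2t\,\varphi_t(x_t)\le 2t\,\varphi_t(td)=O(t^3).
	\end{equation}
	Thus, for small $t$, we have $x_t\in U$ and $y_t:=G(x_t)+t^3e\notin C$. Let $w_t$ be the point of $C$ nearest to $y_t$ and put $u_t:=(y_t-w_t)/\norm{y_t-w_t}$. Lemma~\ref{lem:cone} gives $u_t\in C^\circ$ and $u_t\cdot y_t=u_t\cdot(y_t-w_t)>0$.

	Replacing $C$ by $\{w_t\}$ in $\varphi_t$ yields a function which majorizes $\varphi_t$, agrees with it at $x_t$, and is differentiable there. It is minimal at $x_t$, so Fermat's rule shows
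	\begin{equation}\label{eq:fermat}
		\nabla G(x_t)^\top u_t=\frac{td-x_t}{t}=O(t^{1/2}).
	\end{equation}
	Now we expand $G(td)$ first at $x_t$ and then at $0$:
	\begin{equation}\label{eq:chain}
	\begin{aligned}
		0<u_t\cdot y_t+\tfrac1t\norm{td-x_t}^2
		&=u_t\cdot\bigl(G(x_t)+\nabla G(x_t)(td-x_t)+t^3e\bigr)\\
		&=u_t\cdot G(td)+O(t^3)\\
		&\le\tfrac12t^2\,u_t\cdot\nabla^2G(0)[d,d]+o(t^2).
	\end{aligned}
	\end{equation}
	The three lines use \eqref{eq:fermat}, \eqref{eq:close}, and $u_t\cdot\nabla G(0)d\le0$, respectively. Choose $t_k\downarrow0$ such that $u_{t_k}$ converges to a unit vector $u\in C^\circ$. Passing to the limit in \eqref{eq:fermat}, and in \eqref{eq:chain} divided by $t^2$, gives the two assertions.
\end{proof}

We can now prove the main result, see \citet[Theorems~3.8 and 4.2]{M}.

\begin{theorem}\label{thm:main}
	Let $\bar x$ be a local minimizer of \eqref{eq:MPDC} at which MPDC-LICQ holds. Then $S(\bar x)$ consists of exactly one vector $\bar\lambda$, and
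	\[
		\forall d\in\mathcal C_X(\bar x)\colon\quad d^\top\nabla^2_{xx}L(\bar x,\bar\lambda)d\ge0.
	\]
\end{theorem}
\begin{proof}
	Fix $i\in I(0)$ and $d$ with $\nabla f(0)\cdot d\le0$ and $\nabla F(0)d\in K_i$. By local optimality, no $x$ near $0$ satisfies both $f(x)<0$ and $F(x)\in K_i$. Hence, Lemma~\ref{lem:key} applies to $G:=(f,F)$, $C:=(-\infty,0]\times K_i$, and $e:=(1,0)$. It provides a unit vector $u=(\alpha,\mu)$ with $\alpha\ge0$, $\mu\in K_i^\circ\subset V$, and $\alpha\nabla f(0)+\nabla F(0)^\top\mu=0$. MPDC-LICQ excludes $\alpha=0$. For $\lambda:=\mu/\alpha$, the conclusions of the lemma read
	\begin{equation}\label{eq:branch}
		\lambda\in K_i^\circ,\qquad\nabla_xL(0,\lambda)=0,\qquad d^\top\nabla^2_{xx}L(0,\lambda)d\ge0.
	\end{equation}
	Again by MPDC-LICQ, the equation in \eqref{eq:branch} has at most one solution in $V$. So all pairs $(i,d)$ yield the same vector $\bar\lambda$. Taking $d=0$ and all $i\in I(0)$ shows $S(0)=\{\bar\lambda\}$. By \eqref{eq:union}, every $d\in\mathcal C_X(0)$ belongs to some pair $(i,d)$, and \eqref{eq:branch} gives the claimed inequality.
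\end{proof}

Let us compare this with the earlier proofs. \citet{M} first deduces metric subregularity from a criterion involving limiting normals. He obtains the multiplier from a formula for the Fr\'echet normal cone to a preimage. He then computes the second-order tangent sets to $D$ and $X$ and evaluates an infimum over the latter. The proofs of \citet[Theorem~3.3]{G} and \citet[Corollary~6]{GYZ} rely on directional metric subregularity. The classical elementary route has three stages: feasible arcs are constructed with the implicit function theorem, multipliers are obtained separately (usually from Farkas' lemma), and the Lagrangian is expanded along the arcs. In our proof, the single vector $u_t$ delivers the multiplier, its sign conditions, and the second-order inequality.

The statement of Lemma~\ref{lem:key} is not claimed to be new. For standard nonlinear programs, it amounts to the second-order Fritz John condition, see \citet{I} and \citet{BT}. Penalty arguments typically reach the second-order condition only on the lineality space of the critical cone. We refer to \citet{FHS} for this issue and for a penalty algorithm which reaches the whole cone under certain conditions. Here the difficulty does not arise, because \eqref{eq:close} forces $x_t$ to approach $0$ in the prescribed direction $d$, and no second-order condition for $\varphi_t$ is used.

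\section{Sufficient optimality conditions and isolatedness}\label{sec:sufficient}

An S-stationary point $\bar x$ is said to satisfy \emph{MPDC-SOSC} if
\[
	\forall d\in\mathcal C_X(\bar x)\setminus\{0\}\ \exists\lambda\in S(\bar x)\colon\quad d^\top\nabla^2_{xx}L(\bar x,\lambda)d>0.
\]
Both proofs of this section start from points $x_k\in X\setminus\{0\}$ with $x_k\to\bar x=0$. Put $t_k:=\norm{x_k}$. After passing to a subsequence, $x_k/t_k$ converges to a unit vector $d$, and all $F(x_k)$ belong to $D_i\cap K_i$ for one index $i\in I(0)$. Consequently,
\begin{equation}\label{eq:sequence}
	\nabla F(0)d=\lim_{k\to\infty}F(x_k)/t_k\in K_i,\qquad
	\forall\lambda\in S(0)\colon\ \lambda\cdot F(x_k)\le0.
\end{equation}

The next result is \citet[Theorem~4.3]{M}. The argument is the standard one, which is also used there, and we include it for completeness.

\begin{theorem}
	If MPDC-SOSC holds at an S-stationary point $\bar x$, then there is $c>0$ such that $f(x)\ge f(\bar x)+c\norm{x-\bar x}^2$ for all $x\in X$ near $\bar x$.
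\end{theorem}
\begin{proof}
	Otherwise, there is a sequence as above with $f(x_k)<t_k^2/k$. Then $\nabla f(0)\cdot d\le0$, so $d$ is critical. For each $\lambda\in S(0)$, \eqref{eq:sequence} yields
	\[
		t_k^2/k>f(x_k)\ge L(x_k,\lambda)=\tfrac12t_k^2\,d^\top\nabla^2_{xx}L(0,\lambda)d+o(t_k^2).
	\]
	Thus $d^\top\nabla^2_{xx}L(0,\lambda)d\le0$, contrary to MPDC-SOSC.
\end{proof}

We turn to \citet[Theorem~4.5]{M}. The original proof, modeled on \citet[Theorem~4.1]{GLY}, shows convergence of the multipliers, uses a stability property of normals to unions of polyhedra, and applies Rolle's theorem to an auxiliary function. A direct estimate replaces these steps.

\begin{theorem}\label{thm:isolated}
	Let MPDC-LICQ and MPDC-SOSC hold at an S-stationary point $\bar x$. Then $S(\bar x)$ is a singleton $\{\bar\lambda\}$, and for all $x\in X$ near $\bar x$, the relation $\lambda\in S(x)$ implies $x=\bar x$ and $\lambda=\bar\lambda$.
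\end{theorem}
\begin{proof}
	The first claim follows from $S(0)\subset V$ and MPDC-LICQ. Put $H:=\nabla^2_{xx}L(0,\bar\lambda)$. If the second claim fails, there are a sequence as above and multipliers $\lambda_k\in S(x_k)$. For large $k$, we have $\lambda_k\in\Nh_{D_i}(F(x_k))=\Nh_{K_i}(F(x_k))$, so Lemma~\ref{lem:cone} gives $\lambda_k\in K_i^\circ$ and $\lambda_k\cdot F(x_k)=0$. The vectors $\mu_k:=\lambda_k-\bar\lambda\in V$ satisfy
	\[
		\nabla F(x_k)^\top\mu_k=-\nabla_xL(x_k,\bar\lambda)=-Hx_k+o(t_k).
	\]
	As $\nabla F(0)^\top$ is injective on $V$ and $\nabla F(x_k)\to\nabla F(0)$, this implies $\mu_k=O(t_k)$. Using \eqref{eq:sequence} and $F(x_k)=\nabla F(x_k)x_k+o(t_k)$, we find
	\[
		0\le-\bar\lambda\cdot F(x_k)=\mu_k\cdot F(x_k)=-x_k^\top Hx_k+o(t_k^2).
	\]
	Dividing by $t_k$ and letting $k\to\infty$ gives $\nabla f(0)\cdot d=-\bar\lambda\cdot\nabla F(0)d=0$, so $d$ is critical. Dividing by $t_k^2$ instead gives $d^\top Hd\le0$, contrary to MPDC-SOSC.
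\end{proof}

\section{Consequences for a weaker constraint qualification}\label{sec:consequences}

\citet[Section~3]{M} observes that, under MPDC-LICQ, the subspace $W=V^\perp$ satisfies
\begin{equation}\label{eq:W}
	\T_D(F(\bar x))+W\subset\T_D(F(\bar x)),\qquad\nabla F(\bar x)\R^n+W=\R^m.
\end{equation}
He leaves open whether his results remain true when a larger subspace is used. Necessary conditions under nondegeneracy assumptions which do not depend on the decomposition of $D$ have since been obtained in \citet{GYZ} and \citet{BGYZZ}. For the theorems above, it is enough to decompose $D$ differently.

\begin{corollary}
	Theorems~\ref{thm:main} and \ref{thm:isolated} remain true if MPDC-LICQ is replaced by the existence of a subspace $W\subset\R^m$ satisfying \eqref{eq:W}.
\end{corollary}
\begin{proof}
	A sum of two polyhedra is a polyhedron, see \citet[Corollary~19.3.2]{R}. Hence the cones $K_i+W$, $i\in I(0)$, are polyhedral. Their union is $\T_D(0)+W=\T_D(0)$, which coincides with $D$ near $0$. Use these cones in place of $D_1,\dots,D_r$. This preserves $X$ near $0$, the critical cone, and, by \eqref{eq:union}, the sets $S(x)$ for $x\in X$ near $0$. The polars of the new cones lie in $W^\perp$, and $\nabla F(0)^\top$ is injective on $W^\perp$ by \eqref{eq:W}. So MPDC-LICQ holds for the new program, and both theorems apply to it.
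\end{proof}

Condition \eqref{eq:W} is strictly weaker than MPDC-LICQ. For example, take $n=1$, $F(x):=(0,x)$, $D_1:=[0,\infty)^2$, and $D_2:=(-\infty,0]\times[0,\infty)$. At $\bar x=0$, we have $V=\R^2$, so MPDC-LICQ fails, while \eqref{eq:W} holds with $W=\R\times\{0\}$.

\section{Final remarks}\label{sec:final}

We derived the first- and second-order necessary conditions for \eqref{eq:MPDC} under MPDC-LICQ from one proximal minimization. The only tools were the existence of minimizers, nearest points in a convex cone, Fermat's rule, and Taylor's theorem. Together with Section~\ref{sec:sufficient}, this proves all four theorems of \citet{M} under their original hypotheses. In particular, their specializations to complementarity-, vanishing-, cardinality-, and switching-constrained programs require no further variational analysis than the computation of the cones involved.

\end{document}
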